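\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\PN}{P_N}
\newcommand{\Rp}{\mathcal{R}_p}

\title{Losses Preserving Wasserstein Robust Error Order:\\
A Short Proof by Constant Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (WDRO) ranks classifiers by their largest expected loss over a ball of distributions.
Le, Dao, Nguyen, and Chu proved that this ranking always agrees with the ranking by robust classification error exactly when the loss is the zero-one loss, up to a positive factor and an additive function of the label.
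We prove their theorem in a few lines.
Two identical rankings have the same ties, and two kinds of ties between constant classifiers already force the form of the loss.
The argument needs no transport estimate, no limit, and no case distinction on the Wasserstein exponent.
It works at any single radius and for any hypothesis class containing the constants.
With one further elementary lemma, we recover their refinement in which only strict inequalities are assumed to be preserved, as well as their theorem on extreme reversals of the ranking.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A classifier is robust if its error stays small when the data distribution is perturbed.
WDRO makes this precise by letting an adversary move the inputs, but not the labels, of a reference distribution \(\PN\) within a transportation budget \(\varepsilon\).
Under a loss \(\ell\), a hypothesis \(\theta\) with scoring function \(f_\theta\) then has WDRO risk
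\begin{equation}
\Rp(\theta;\varepsilon,\ell)
=
\sup_{Q:\,W_p(\PN,Q)\le\varepsilon}
\mathbb E_Q\!\left[\ell(Y,f_\theta(X))\right].
\label{eq:risk}
\end{equation}
For the zero-one loss \(\1\), this is the robust classification error.
In practice \(\1\) is often replaced by a surrogate such as cross-entropy, and one would like the replacement to leave the ranking of hypotheses unchanged.
The main theorem of \citet[Theorem~1]{le2025} says that only the losses \(\ell(y,s)=b_y+a\,\1(y,s)\) with \(a>0\) do so for every reference distribution.
The purpose of this paper is to give a simpler proof.

\paragraph{Wasserstein robust classification error.}
The supremum in \eqref{eq:risk} is usually analyzed by duality \citep{blanchet2019,gao2023}.
For the zero-one loss, \citet{honguyen2023} express it in terms of the distances from the data to the error region, and \citet{yam2026} extend that description to adversaries who also reweight the data.
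These formulas evaluate a given classifier.
To characterize a loss we may choose the classifiers ourselves, and we choose ones that the adversary cannot affect.

\paragraph{Surrogate losses and order equivalence.}
Consistency theory asks whether nearly minimizing a surrogate risk nearly minimizes the error, with or without an adversary \citep{bartlett2006,frank2023}.
Agreement of entire rankings is a stronger demand, akin to the uniqueness of expected utility up to positive affine transformations \citep{degroot1970}.
That uniqueness theorem is applied to classification losses by \citet[Lemma~23]{vanrooyen2015}.
We do not invoke it, but two ideas below are familiar from decision theory.
In the maxmin model of \citet{gilboa1989}, the utility is identified on constant acts, where the set of priors plays no role.
In that model and more general ones, an act with two outcomes is valued by a weighted average whose weight does not depend on which better and worse outcomes are used \citep{ghirardato2001}.

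\paragraph{The earlier proof.}
The only earlier proof that we know is that of \citet[Appendix~A.1]{le2025}.
It first settles radius zero in four steps, three of which build a counterexample from piecewise-constant scoring functions and weights tuned to the loss.
It then reduces positive radii to radius zero.
The reduction removes some mass from an arbitrary empirical law, relocates its atoms to large disjoint balls, treats \(p=\infty\) and \(p<\infty\) separately, bounds the mass escaping from the balls, and passes to a limit.
Constant scoring functions occur there too, to show that errors cost more than correct predictions.
Our observation is that they prove the whole theorem once ties are used, so that neither the counterexamples nor the reduction is needed.
The earlier proof avoids ties and therefore yields a refinement, which its authors point out: one direction of the order equivalence suffices.
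We give a short proof of that refinement as well.

\paragraph{Contributions.}
The characterization and the reversal theorem are due to \citet{le2025}. We contribute the following arguments.
\begin{itemize}
\item We prove the characterization (Theorem~\ref{thm:main}) using only constant hypotheses and uniform reference laws on one or two points.
The same lines cover every radius and exponent, and indeed every ambiguity set that preserves the law of the label.
\item We prove the one-directional refinement (Theorem~\ref{thm:strict}) directly at any fixed radius, by placing a hypothesis with two scores between two constant hypotheses.
The lemma behind this step also gives the reversal theorem (Theorem~\ref{thm:reversal}) for all exponents at once.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:notation} fixes the setting, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} summarizes.
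Complete proofs are in Appendix~\ref{app:proofs}.
The proof of the main theorem, in Appendix~\ref{app:main}, is independent of the others.

\section{Notation}
\label{sec:notation}

We work in the setting of \citet{le2025}.
Fix integers \(n\ge1\) and \(K\ge2\), and let \([K]=\{1,\ldots,K\}\).
The standard basis of \(\mathbb R^K\) is \(e_1,\ldots,e_K\), and \(\delta_z\) is the unit mass at \(z\).

\paragraph{Data space and reference distribution.}
Inputs lie in \(\X=\mathbb R^n\), and labeled inputs \((X,Y)\) lie in \(\Z=\X\times[K]\), which carries its Borel \(\sigma\)-algebra.
An empirical law is a probability measure \(\PN=\sum_{i=1}^N\mu_i\delta_{(x_i,y_i)}\) with any finite number of atoms and any positive weights summing to one.

\paragraph{Hypotheses and losses.}
Hypotheses \(\theta\) correspond to measurable maps \(f_\theta:\X\to\mathbb R^K\).
For a score \(s\in\mathbb R^K\), the \emph{constant hypothesis} \(\theta_s\) has \(f_{\theta_s}\equiv s\).
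A loss is a measurable map \(\ell:[K]\times\mathbb R^K\to\mathbb R\).
The sets of correct scores and error scores for a label \(y\) are
\[
C_y=\{s\in\mathbb R^K:s_y>\max_{k\ne y}s_k\},
\qquad
E_y=\mathbb R^K\setminus C_y.
\]
The zero-one loss \(\1(y,s)\) is \(0\) for \(s\in C_y\) and \(1\) for \(s\in E_y\).
Note that \(e_y\in C_y\), while \(e_k\in E_y\) for \(k\ne y\).

\paragraph{Ground cost and Wasserstein distance.}
Let \(p,r\in[1,\infty]\).
Moving \((x,y)\) to \((x',y')\) costs \(\|x-x'\|_r\) if \(y=y'\), and \(+\infty\) otherwise.
The distance \(W_p(P,Q)\) is the infimum, over couplings \(\pi\) of \(P\) and \(Q\), of the \(L^p(\pi)\) norm of this cost.
In particular, \(W_1\le W_p\).
Given \(\PN\) and \(\varepsilon\in[0,\infty)\), a probability measure \(Q\) is \emph{feasible} if \(W_p(\PN,Q)\le\varepsilon\).
A coupling of finite cost almost surely keeps the label, so every feasible \(Q\) satisfies
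\begin{equation}
Q(Y=y)=\PN(Y=y),
\qquad y\in[K].
\label{eq:labels}
\end{equation}

\paragraph{WDRO risk.}
The supremum in \eqref{eq:risk} runs over the feasible \(Q\) under which the negative part of \(\ell(Y,f_\theta(X))\) is integrable.
Every integrand in our proofs takes finitely many values, so this proviso is automatic.
At \(\varepsilon=0\) only \(\PN\) is feasible, and \(\Rp(\theta;0,\ell)=\mathbb E_{\PN}[\ell(Y,f_\theta(X))]\).
We call \(\Rp(\theta;\varepsilon,\ell)\) the \emph{risk} of \(\theta\) and \(\Rp(\theta;\varepsilon,\1)\) its \emph{robust error}.

\section{WDRO Risk and Robust Error Order}
\label{sec:results}

Each comparison below is between two hypotheses under a common reference law and a common radius.

\subsection{Losses preserving the order}

We say that \(\ell\) \emph{preserves the order at radius \(\varepsilon\)} if
\begin{equation}
\Rp(\theta;\varepsilon,\1)>\Rp(\theta';\varepsilon,\1)
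\quad\Longleftrightarrow\quad
\Rp(\theta;\varepsilon,\ell)>\Rp(\theta';\varepsilon,\ell)
\label{eq:order}
\end{equation}
for all empirical laws \(\PN\) and all hypotheses \(\theta,\theta'\).

\begin{theorem}[Order-preserving losses; {\citealp[Theorem~1]{le2025}}]
\label{thm:main}
Let \(p,r\in[1,\infty]\), and let \(\ell\) be a loss. The following conditions are equivalent.
\begin{enumerate}
\item[\((A_0)\)] The loss \(\ell\) preserves the order at radius \(0\), that is, for expectations under \(\PN\).
\item[\((A_+)\)] The loss \(\ell\) preserves the order at every radius \(\varepsilon>0\).
\item[\((B)\)] For some \(a>0\) and \(b_1,\ldots,b_K\in\mathbb R\),
\[
\ell(y,s)=b_y+a\,\1(y,s)
\qquad\text{for all }y\in[K],\ s\in\mathbb R^K.
\]
\end{enumerate}
They are also equivalent to preservation of the order at any one radius \(\varepsilon\ge0\).
\end{theorem}

See Appendix~\ref{app:main} for the proof.
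The original statement writes \((B)\) with \(s=f_\theta(x)\) for all \(\theta\) and \(x\), which is the same condition because every score has this form.

Two kinds of ties drive the proof.
On a single data point, all correct constant hypotheses are tied, and so are all incorrect ones.
Hence the loss takes two values for each label.
On two equally weighted points with different labels, always predicting the first label is tied with always predicting the second.
Hence the gap between the two values is the same for both labels.

\subsection{Losses preserving strict inequalities}

If only the implication \(\Rightarrow\) in \eqref{eq:order} is assumed, the surrogate is in principle free to break ties.
\citet{le2025} note after their Theorem~1 that \((B)\) follows even so.
We state this at a single radius.

\begin{theorem}[One direction suffices]
\label{thm:strict}
Let \(p,r\in[1,\infty]\) and \(\varepsilon\ge0\).
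If a loss \(\ell\) satisfies the implication \(\Rightarrow\) in \eqref{eq:order} for all empirical laws and all pairs of hypotheses, then it satisfies \((B)\).
\end{theorem}

See Appendix~\ref{app:strict} for the proof.
It uses a nonconstant hypothesis, and the next example shows that it must.

\begin{example}[Constant hypotheses do not suffice for Theorem~\ref{thm:strict}]
Let \(\ell(y,s)=\1(y,s)\) for \(s\ne0\), and let \(\ell(y,0)=2\).
The constant hypothesis with score \(0\) has robust error \(1\) and risk \(2\).
Every other constant hypothesis has risk equal to its robust error.
Thus \(\Rightarrow\) holds in \eqref{eq:order} for all pairs of constant hypotheses.
Yet \((B)\) fails, since \(\ell(y,\cdot)\) takes both values \(1\) and \(2\) on \(E_y\).
\end{example}

\subsection{Losses reversing the order}

When the loss does not separate correct scores from error scores by a gap, the two rankings can disagree almost as much as possible.

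\begin{theorem}[Extreme reversals; {\citealp[Theorem~2]{le2025}}]
\label{thm:reversal}
Let \(p,r\in[1,\infty]\), and suppose that a loss \(\ell\) satisfies, for some label \(y\),
\begin{equation}
\inf_{v\in C_y}\ell(y,v)
<
\inf_{w\in E_y}\ell(y,w)
\le
\sup_{v\in C_y}\ell(y,v).
\tag{\(M\)}
\label{eq:M}
\end{equation}
Given \(\varepsilon\ge0\) and \(\zeta\in(0,1)\), one can find an empirical law and hypotheses \(\theta,\theta'\) with
\[
\Rp(\theta;\varepsilon,\1)>1-\zeta,
\qquad
\Rp(\theta';\varepsilon,\1)=0,
\qquad
\Rp(\theta;\varepsilon,\ell)<\Rp(\theta';\varepsilon,\ell).
\]
\end{theorem}

See Appendix~\ref{app:reversal} for the proof.
\citet{le2025} verify \eqref{eq:M} for cross-entropy and several other common surrogates.

\section{Conclusion}
\label{sec:conclusion}

The characterization of order-preserving losses does not depend on Wasserstein geometry.
An adversary who keeps the law of the label has no effect on a constant hypothesis, and the ranking of constant hypotheses on samples of size one and two determines the loss up to scale and label offsets.
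Distances enter only in the one-directional refinement and the reversal theorem, through a single bound on the mass that can be moved between two points.

\appendix

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix any \(\varepsilon\ge0\).
It suffices to show that \(\ell\) preserves the order at radius \(\varepsilon\) if and only if \((B)\) holds.

\smallskip
\noindent\emph{Part 1: sufficiency of \((B)\).}
As in \citet{le2025}, \((B)\) and \eqref{eq:labels} give
\[
\Rp(\theta;\varepsilon,\ell)=\mathbb E_{\PN}[b_Y]+a\,\Rp(\theta;\varepsilon,\1),
\]
and \eqref{eq:order} follows because \(a>0\).

\smallskip
\noindent\emph{Part 2: necessity of \((B)\).}
Applying \eqref{eq:order} to \((\theta,\theta')\) and to \((\theta',\theta)\) shows that hypotheses with equal robust errors have equal risks.
By \eqref{eq:labels}, constant hypotheses satisfy
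\begin{equation}
\Rp(\theta_s;\varepsilon,\1)=\mathbb E_{\PN}[\1(Y,s)],
\qquad
\Rp(\theta_s;\varepsilon,\ell)=\mathbb E_{\PN}[\ell(Y,s)].
\label{eq:constant}
\end{equation}
Fix any inputs \(x,x'\).
Under \(\PN=\delta_{(x,y)}\), the two values in \eqref{eq:constant} are \(\1(y,s)\) and \(\ell(y,s)\).
So \(\ell(y,\cdot)\) is constant on \(C_y\) and constant on \(E_y\), and by \eqref{eq:order} the second constant is larger:
\begin{equation}
\ell(y,s)=b_y+a_y\,\1(y,s),
\qquad a_y>0.
\label{eq:two-values}
\end{equation}
Under \(\PN=\frac12\delta_{(x,y)}+\frac12\delta_{(x',k)}\) with \(k\ne y\), both \(\theta_{e_k}\) and \(\theta_{e_y}\) have robust error \(\frac12\).
Their risks \(\frac12(b_y+b_k+a_y)\) and \(\frac12(b_y+b_k+a_k)\) are therefore equal.
Thus \(a_y=a_k\), which is \((B)\).
\end{proof}

\begin{remark}[Other hypothesis classes and ambiguity sets]
\label{rem:general}
The proof uses only that constant hypotheses are available and that the feasible set is nonempty and satisfies \eqref{eq:labels}.
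The equivalence of \eqref{eq:order} and \((B)\) therefore holds on every nonempty measurable input space, for every choice of feasible sets with these two properties, and for every hypothesis class containing the constants.
Examples of such classes are affine classifiers and neural networks of a fixed architecture with an unconstrained affine output layer.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:strict}}
\label{app:strict}

We use scoring functions that err at exactly one input, a device taken from \citet{le2025}.
Their robust error need not be computed exactly.
It is enough to locate it in an interval and to know that it does not depend on the scores.

\begin{lemma}[Hypotheses with two scores]
\label{lem:two}
Let \(\varepsilon\ge0\), \(y\in[K]\), and \(0\le\alpha<\beta\le1\).
There exist an empirical law with \(\PN(Y=y)=1\) and a number \(\tau\in(\alpha,\beta)\) such that, for all \(v\in C_y\) and \(w\in E_y\) with \(\ell(y,v)\le\ell(y,w)\), some hypothesis \(\theta_{v,w}\) satisfies
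\[
\Rp(\theta_{v,w};\varepsilon,\1)=\tau,
\qquad
\Rp(\theta_{v,w};\varepsilon,\ell)=(1-\tau)\,\ell(y,v)+\tau\,\ell(y,w).
\]
\end{lemma}

\begin{proof}
Choose \(t\in(\alpha,\beta)\) and inputs \(x_0,x_1\) at a distance \(D=\|x_1-x_0\|_r>0\) so large that \(t+\varepsilon/D<\beta\).
Set
\[
\PN=(1-t)\,\delta_{(x_0,y)}+t\,\delta_{(x_1,y)},
\qquad
\tau=\sup_{Q\text{ feasible}}Q(X=x_1).
\]
Any coupling of \(\PN\) with a feasible \(Q\) moves mass at least \(Q(X=x_1)-t\) from \(x_0\) to \(x_1\), so
\[
D\,\bigl(Q(X=x_1)-t\bigr)\le W_1(\PN,Q)\le\varepsilon.
\]
Since \(\PN\) itself is feasible, \(t\le\tau\le t+\varepsilon/D\), and hence \(\tau\in(\alpha,\beta)\).

Let \(\theta_{v,w}\) output \(w\) at \(x_1\) and \(v\) elsewhere.
By \eqref{eq:labels}, its error under a feasible \(Q\) is \(q=Q(X=x_1)\), and its expected loss is \((1-q)\,\ell(y,v)+q\,\ell(y,w)\).
Both are nondecreasing affine functions of \(q\), so their suprema are their values at \(q=\tau\).
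\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Fix a label \(y\) and scores \(v,v'\in C_y\) and \(w,w'\in E_y\).
Comparing \(\theta_w\) with \(\theta_v\) under \(\delta_{(x,y)}\) gives \(\ell(y,v)<\ell(y,w)\), by \eqref{eq:constant}.
Under a law from Lemma~\ref{lem:two}, the hypotheses \(\theta_{v'}\), \(\theta_{v,w}\), \(\theta_{w'}\) have robust errors \(0<\tau<1\).
Their risks are ordered in the same way:
\begin{equation}
\ell(y,v')<(1-\tau)\,\ell(y,v)+\tau\,\ell(y,w)<\ell(y,w').
\label{eq:sandwich}
\end{equation}
The lemma supplies values of \(\tau\) arbitrarily close to \(0\) and to \(1\).
Hence \(\ell(y,v')\le\ell(y,v)\) and \(\ell(y,w)\le\ell(y,w')\).
The four scores were arbitrary, so both inequalities are equalities, and \eqref{eq:two-values} holds.

To compare two labels \(y\ne k\), we tilt the balanced law, as in Part~3.4 of the original proof.
Under \(\lambda\delta_{(x,y)}+(1-\lambda)\delta_{(x',k)}\) with \(\frac12<\lambda<1\), the hypotheses \(\theta_{e_k}\) and \(\theta_{e_y}\) have robust errors \(\lambda>1-\lambda\).
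Comparing their risks gives \(\lambda a_y>(1-\lambda)a_k\).
Letting \(\lambda\downarrow\frac12\) yields \(a_y\ge a_k\), and by symmetry \(a_y=a_k\).
\end{proof}

\begin{remark}[Bounded input domains]
\citet{le2025} also treat the case in which \(\X\) is a bounded ball.
For Theorem~\ref{thm:main}, this case is contained in Remark~\ref{rem:general}.
The conclusion of Theorem~\ref{thm:strict} holds on any Borel set \(\X\subseteq\mathbb R^n\) with at least two points, provided that \(\Rightarrow\) is assumed at radius \(0\) or at all positive radii, as in \((A_0)\) and \((A_+)\).
Indeed, Lemma~\ref{lem:two} needs only \(t+\varepsilon/D<\beta\), so we may fix \(x_0\ne x_1\) and take \(\varepsilon\) zero or small.
This again gives \eqref{eq:sandwich} for values of \(\tau\) arbitrarily close to \(0\) and to \(1\), and the rest of the proof is unchanged.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:reversal}}
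\label{app:reversal}

The scores are selected as in \citet[Appendix~A.2]{le2025}.
Lemma~\ref{lem:two} replaces their separate transport constructions for finite and infinite \(p\).

\begin{proof}
Take \(\PN\) and \(\tau\in(1-\zeta,1)\) from Lemma~\ref{lem:two}, and put \(m=\inf_{w\in E_y}\ell(y,w)\).
By \eqref{eq:M}, \(m\) is finite and some \(v\in C_y\) has \(\ell(y,v)<m\).
Then \((1-\tau)\,\ell(y,v)+\tau m<m\), so some \(w\in E_y\) satisfies
\[
c:=(1-\tau)\,\ell(y,v)+\tau\,\ell(y,w)<m.
\]
By \eqref{eq:M} again, some \(v'\in C_y\) has \(\ell(y,v')>c\).
Since \(\ell(y,v)<m\le\ell(y,w)\), the lemma shows that \(\theta=\theta_{v,w}\) has robust error \(\tau>1-\zeta\) and risk \(c\).
By \eqref{eq:constant}, \(\theta'=\theta_{v'}\) has robust error \(0\) and risk \(\ell(y,v')>c\).
\end{proof}

\end{document}
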